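# Distributed Global Exponential Tracking for Unknown Euler–Lagrange Systems with Known Bounds from Relative Positions Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leader tracking for heterogeneous, fully actuated Euler–Lagrange agents with any number of degrees of freedom, on a directed graph with a spanning tree rooted at the leader. Each follower measures only the sum of its positions relative to its neighbors. It measures no velocity, exchanges no messages and has no model. The design uses distinct labels for the followers and known bounds on the dynamics, the disturbances, the graph, and the leader's velocity and acceleration. We construct a time-invariant, discontinuous, locally bounded controller that achieves uniform global exponential stability (UGES) at any prescribed rate. The key is an observer whose gain records the impulse applied by its agent, so that an agent cannot change its own energy much before its velocity estimate is accurate. Measurement noise of size $\eta$, below a threshold that depends on the initial error, leaves an error of the optimal order $\sqrt\eta$.

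## I. Introduction

Distributed tracking for Euler–Lagrange systems usually relies on velocity measurements, on communication, or on a model of each agent. On directed graphs, Ye, Anderson and Yu [4] dispense with the model and obtain semi-global exponential tracking. Their agents measure velocities and exchange estimates of the leader's state.

For a single robot without velocity measurements, the available guarantees depend on what is known about the dynamics. With an exact model, Romero, Ortega and Sarras [5] obtain global exponential tracking, and Loría [6] gives an observerless design for uniform global asymptotic tracking. With unknown parameters in a known regressor, global asymptotic tracking is obtained in [7], [9]. The robust design in [8] gives global ultimate boundedness. More recently, Patil [10] obtains semi-global exponential tracking under disturbances when the inertia matrix is known. Gkesoulis et al. [11] obtain model-free tracking within prescribed envelopes, which must accommodate the initial velocity.

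For networks without velocity measurements, the result of [2] is local, and that of He and Huang [3] uses natural damping and a distributed observer of the leader. The closest work is that of Yang, Fang, Chen, Jiang and Cao [1], whose main theorem asserts UGES on a directed graph. It concerns two-link revolute manipulators with exactly known, undisturbed dynamics. Its followers measure absolute positions and exchange observer states, and the leader's neighbors receive the leader's velocity.

We prove UGES without any of these requirements.

1. The agents may have any number of degrees of freedom. Their inertia, Coriolis, gravity and disturbance terms are unknown apart from standard bounds.
2. Each follower senses one vector, its summed relative position, and nothing is communicated.
3. The rate can be prescribed, and the overshoot is linear in the initial error.
4. Small measurement noise produces an error of optimal order.

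We know of no earlier published UGES tracking result by position feedback with an unknown inertia matrix, even for one robot. In return, our gains are large, depend on the follower's label, and use a bound on the leader's velocity (see Remark 1).

Several ingredients are classical. Graded gains come from Utkin's hierarchy of controls [12]. The observer is a first-order approximate differentiator, as in [6], with the square-root injection of Levant [13]. Dynamic observer gains appear in [14], [15]. The new step is to tie the observer gain to the applied impulse and to combine this with the energy identity. This controls the network while some observers are accurate and others are not.

Section II triangularizes the network. Section III presents the observer and the control law, and Section IV proves the main theorem. Section V gives three examples that limit further improvement, and Section VI concludes.

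*Notations:* $|\cdot|$ is the Euclidean norm. For a stacked vector $x=(x_1,\dots,x_N)$, let $\|x\|=\max_i|x_i|$. For an $N\times N$ matrix $H$, $\|H\|$ is the largest absolute row sum, and $Hx$ means $(H\otimes I_n)x$. The subvector and principal submatrix indexed by $S$ are $x_S$ and $H_S$. We set $\operatorname{Sgn}(v)=\{v/|v|\}$ for $v\ne0$, and $\operatorname{Sgn}(0)$ is the closed unit ball. Relations involving derivatives hold almost everywhere.

## II. Triangularization

### A. Dynamics of the Network

The followers are
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i+d_i(t,q_i,\dot q_i),\qquad q_i\in\mathbb R^n,\quad i=1,\dots,N. \tag{1}$$
Here $M_i$ is symmetric and continuously differentiable, and $C_i$ and $G_i$ are continuous. The disturbance $d_i$ is measurable in $t$ and continuous in its other arguments.

**Assumption 1.** The matrix $\dot M_i-2C_i$ is skew-symmetric. There are positive constants $k_m,k_M,c$ such that
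$$k_mI\le M_i(q)\le k_MI,\qquad |C_i(q,v)v|\le c|v|^2,\qquad |G_i(q)|+|d_i(t,q,v)|\le c(1+|v|).$$

This covers rigid revolute manipulators, including those of [1], with viscous friction and bounded disturbances.

**Assumption 2.** The leader's velocity $\dot q_0$ is Lipschitz, with $|\dot q_0|\le c$ and $|\ddot q_0|\le c$.

Let $a_{ij}\ge0$ and $b_i\ge0$ be the weights with which follower $i$ senses follower $j$ and the leader. Let $L$ be the Laplacian of $[a_{ij}]$, and put $H=L+\operatorname{diag}(b_i)$.

**Assumption 3.** The graph contains a spanning tree rooted at the leader.

Then $H=\operatorname{diag}(H_{ii})(I-W)$, where $W\ge0$ has spectral radius less than one. Fix $h\ge\max\{\|H\|,\|H^{-1}\|\}$, so that $h\ge1$. For every nonempty $S$, the Neumann series gives the entrywise bounds
$$0\le H_S^{-1}\le(H^{-1})_S,\qquad (H_S^{-1})_{ii}\ge 1/H_{ii}\ge1/h. \tag{2}$$
We call $(N,k_m,k_M,c,h)$ the *data*.

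### B. Coordinate Transformation

Let $\lambda\ge1$ be the desired rate, and define
$$\tilde q_i=q_i-q_0,\qquad x_i=\sum_ja_{ij}(q_i-q_j)+b_i(q_i-q_0),\qquad s_i=\lambda^{-1}\dot x_i+2x_i.$$
Thus $x=H\tilde q$. Put
$$\mu=k_m/k_M,\qquad \theta=\mu/(12h^2).$$

Let $S\subseteq\{1,\dots,N\}$ be nonempty. For $i\in S$, let $S_i=\{j\in S:j\le i\}$, and let $(g_{ij})_{j\in S_i}$ be row $i$ of $H_{S_i}^{-1}$. By (2), $g_{ij}\ge0$, $g_{ii}\ge1/h$ and $\sum_jg_{ij}\le h$. Define
$$\zeta_i=\frac1{g_{ii}}\sum_{j\in S_i}g_{ij}s_j,\qquad V_S=\max_{i\in S}\theta^i|\zeta_i|.$$

**Lemma 1.** Let $i\in S$.

(a) There are $\pi_{ij}\ge0$ with $\sum_{j\notin S_i}\pi_{ij}\le1$ such that, for every stacked vector $v$,
$$\sum_{j\in S_i}g_{ij}(Hv)_j=v_i-\sum_{j\notin S_i}\pi_{ij}v_j.$$

(b) We have $V_S\le\|s\|$, $\ \theta^i|s_i|\le2V_S$, and $\theta^i|\zeta_i-s_i|\le2h^2\theta V_S$.

*Proof.* The identity in (a) holds with $\pi_{ij}=-\sum_{l\in S_i}g_{il}H_{lj}\ge0$. The row sums of $H$ are nonnegative, so applying it to the scalar vector of ones gives $\sum_j\pi_{ij}\le1$.

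For (b), let $Y=\max_{j\in S}\theta^j|s_j|$. Since $\sum_jg_{ij}/g_{ii}\le h^2$, we have $\theta^i|\zeta_i-s_i|\le h^2\theta Y\le Y/2$. Hence $Y/2\le V_S\le2Y\le2\theta\|s\|$, and the claims follow. ∎

### C. Problem Formulation

Follower $i$ measures only
$$y_i=x_i+\nu_i,\qquad |\nu_i(t)|\le\eta,$$
where the noise $\nu_i$ is measurable. We seek time-invariant, finite-dimensional controllers $y_i\mapsto\tau_i$ that depend only on the data, on $\lambda$ and on the label $i$. When $\eta=0$, they must make the errors decay at rate $\lambda$, uniformly over initial states, initial times, and all networks and leaders satisfying Assumptions 1–3.

## III. Output-Feedback Tracking Control

### A. Observer Design

Let $\Phi(z)=z+z/|z|^{1/2}$, with $\Phi(0)=0$. This is a radial homeomorphism of $\mathbb R^n$. Follower $i$ has states $w_i\in\mathbb R^n$ and $p_i\ge0$, and estimates $s_i$ by
$$\begin{aligned}
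\hat s_i&=\Phi\big(\ell_i(y_i-w_i)\big),\qquad \ell_i=\gamma(1+p_i),\\
\dot p_i&=\lambda\big(|\hat s_i|^2-3p_i\big),\\
\dot w_i&=\lambda(\hat s_i-2y_i)+\frac{\dot p_i}{1+p_i}(y_i-w_i),
\end{aligned} \tag{3}$$
where $\gamma\ge4$. For the analysis, put
$$z_i=\ell_i(x_i-w_i),\qquad \sigma_i=\Phi(z_i).$$
Without noise, $\sigma_i=\hat s_i$. For $\lambda=1$, differentiation gives
$$\dot z_i=\ell_i(s_i-\sigma_i+\epsilon_i),\qquad \epsilon_i=\sigma_i-\hat s_i+(2-\dot\ell_i/\ell_i)\nu_i, \tag{4}$$
$$\dot\ell_i+3\ell_i=\gamma(3+|\hat s_i|^2). \tag{5}$$

We need two properties of $\Phi$. The first is
$$|\Phi(z)-\Phi(z')|\le|z-z'|+3|z-z'|^{1/2}. \tag{6}$$
Indeed, if $|z|\ge|z'|$, the square-root terms differ by at most $|z-z'|/|z|^{1/2}+|z|^{1/2}-|z'|^{1/2}$, and $|z|\ge|z-z'|/2$.

For the second, note that the Jacobian of $\Phi$ is at least $(1+\frac12|z|^{-1/2})I$ for $z\neq0$. On the ball $\{|\Phi|\le\Lambda\}$ we have $|z|^{1/2}\le\Lambda$, and therefore
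$$(z-z')^T\big(\Phi(z)-\Phi(z')\big)\ge m|z-z'|^2,\qquad m=1+\frac1{2\Lambda}. \tag{7}$$

Now let $\lambda=1$ and $\Lambda>0$, and let $J=[t_0,t_1]$ have length at most $2$. Consider the following conditions on $J$:
$$|s_i|,|\sigma_i|\le\Lambda,\qquad p_i\le A\Lambda^2,\qquad \gamma^3\eta\le A\min\{\Lambda^2,\Lambda^{-1}\}, \tag{8}$$
$$|\dot s_i|\le A'(1+\Lambda^2). \tag{9}$$
Let $\alpha_i$ be the first time in $J$ at which $\ell_i\ge\gamma^{1/2}(1+\Lambda)$, with $\alpha_i=t_1$ if there is none. Set
$$\Delta=\frac{\gamma^{-1/4}\Lambda}{1+\Lambda^2},\qquad J_i=J\cap[t_0,\alpha_i+\Delta].$$
We call follower $i$ *locked* at $t\in J$ if $t\ge\alpha_i+\Delta$. This notion is used only in the analysis.

**Lemma 2.** Under (8):

(a) $|\hat s_i-\sigma_i|+|\epsilon_i|\lesssim\Lambda/\gamma$ on $J$.

Under (8) and (9):

(b) $|\sigma_i-s_i|+|\hat s_i-s_i|\lesssim\gamma^{-1/4}\Lambda$ whenever $i$ is locked.

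(c) $\int_{J_i}(1+|\hat s_i|^2)\,dt\lesssim\gamma^{-1/4}\Lambda$. Moreover, $\alpha_i>t_0$ implies $\Lambda\ge\gamma^{1/2}/2$.

(d) $\int_{J_i}(|s_i|+|\sigma_i|)\,dt\lesssim\gamma^{-1/8}\Lambda$.

The constants implied by $\lesssim$ depend only on $A$ in (a), and only on $A$ and $A'$ in (b)–(d).

*Proof.* We omit the index $i$ on signals.

(a) By (8), $(1+\Lambda^2)\eta\lesssim\gamma^{-3}\min\{\Lambda,\Lambda^2\}$. Hence $\ell\eta\lesssim\gamma^{-2}\min\{\Lambda,\Lambda^2\}$, and (6) gives $|\hat s-\sigma|\lesssim\Lambda/\gamma$. Then $|\dot\ell/\ell|\le3+|\hat s|^2\lesssim1+\Lambda^2$, which bounds the last term of $\epsilon$.

(b) Put $z^*=\Phi^{-1}(s)$ and $\rho=m|z-z^*|$. By (7), $\rho\le|\sigma-s|\le2\Lambda$, and $z^*$ is Lipschitz with $|\dot z^*|\le|\dot s|/m$. Equations (4) and (7) give
$$\dot\rho\le-m\ell(\rho-|\epsilon|)+|\dot s|.$$
Since $\dot\ell\ge-3\ell$, after time $\alpha$ we have
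$$m\ell\ge \tfrac12e^{-6}\gamma^{1/2}\,\frac{1+\Lambda^2}{\Lambda}=\frac{e^{-6}\gamma^{1/4}}{2\Delta}.$$
In particular, $|\epsilon|+|\dot s|/(m\ell)\lesssim\gamma^{-1/2}\Lambda$. For $t\ge\alpha+\Delta$, comparison yields
$$\rho\lesssim\Lambda\exp\big(-\tfrac12e^{-6}\gamma^{1/4}\big)+\gamma^{-1/2}\Lambda\lesssim\gamma^{-1/2}\Lambda.$$
As $1/m\le\min\{1,2\Lambda\}$, we obtain $|z-z^*|\lesssim\gamma^{-1/2}\min\{\Lambda,\Lambda^2\}$. Now apply (6) and (a).

(c) The part of $J_i$ after $\alpha$ has length at most $\Delta$. It contributes $\lesssim\gamma^{-1/4}\Lambda$ to the integrals in both (c) and (d). It remains to treat $I=[t_0,\alpha]$ when $\alpha>t_0$.

On $I$ we have $\gamma\le\ell\le\gamma^{1/2}(1+\Lambda)$. Thus $\Lambda\ge\gamma^{1/2}/2\ge1$ and $1+p\le2\gamma^{-1/2}\Lambda$. Consequently,
$$\int_I(1+|\hat s|^2)\,dt=\int_I(1+3p+\dot p)\,dt\le14\gamma^{-1/2}\Lambda. \tag{10}$$

(d) By (10), (a), $\Lambda\ge1$ and the Cauchy–Schwarz inequality,
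$$\int_I(|\sigma|+|\epsilon|)\,dt\lesssim\gamma^{-1/4}\Lambda. \tag{11}$$
Since $\ell\ge\gamma$, we have $\int_I(\dot\ell+3\ell)\ell^{-2}dt\le7/\gamma$. With (5), this gives
$$\int_I\frac{|\hat s|^2}{\ell^2}\,dt\le\frac7{\gamma^2},\qquad \int_I\frac{|\dot\ell|}{\ell^2}\,dt\le\frac{13}\gamma.$$
Also $|z|/\ell\le|\hat s|/\ell+\eta$ and $\eta\lesssim\gamma^{-3}$, so $\int_I|z|/\ell\,dt\lesssim1/\gamma$. Differentiating $s^Tz/\ell$ and using (4), we find
$$\int_I|s|^2dt=\Big[\frac{s^Tz}{\ell}\Big]_{t_0}^{\alpha}-\int_I\frac{\dot s^Tz}{\ell}dt+\int_I\frac{s^Tz\,\dot\ell}{\ell^2}dt+\int_Is^T(\sigma-\epsilon)\,dt.$$
Here $|z|\le|\sigma|\le\Lambda$ and $|\dot s|\lesssim\Lambda^2$. Each of the first three terms is therefore $\lesssim\Lambda^2/\gamma$. The last is $\lesssim\gamma^{-1/4}\Lambda^2$ by (11). The Cauchy–Schwarz inequality completes the proof. ∎

### B. Observer-Based Control Law Design

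The torque of follower $i$ is
$$\tau_i\in-\lambda^2k_i(1+|\hat s_i|^2)\operatorname{Sgn}(\hat s_i),\qquad k_i=k\beta^{N-i},\qquad \beta=\frac{72}{\mu\theta^2}, \tag{12}$$
with $k>0$. With this choice, Lemma 2(c) bounds the impulse that a follower applies before it locks.

The closed loop is a locally bounded differential inclusion with nonempty compact convex values. It is measurable in time and upper semicontinuous in the state. Solutions therefore exist locally and can be continued while they remain bounded [17]. The set $\{p_i\ge0\}$ is invariant. Our estimates apply to every solution.

For $\lambda=1$,
$$\dot s=H(u+f),\qquad u_i=M_i^{-1}\tau_i,\qquad f_i=M_i^{-1}(d_i-G_i-C_i\dot q_i)-\ddot q_0+2\dot{\tilde q}_i. \tag{13}$$
If $\|x\|,\|s\|\le\Lambda$, then
$$\|\tilde q\|\le h\Lambda,\qquad \|\dot{\tilde q}\|\le3h\Lambda,\qquad \|f\|\le c_1(1+\Lambda^2), \tag{14}$$
where $c_1$ depends only on the data.

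**Lemma 3.** Let $\lambda=1$, let $S$ be nonempty, and put $F=k(1+V_S^2)/(8k_M)-2\|f\|$. At almost every time at which $V_S>0$, $F\ge0$ and $\max_{j\in S}|\hat s_j-s_j|\le V_S$,
$$\dot V_S\le-\frac{\theta^N}{h}F+h\sum_{j\notin S}|u_j|.$$

*Proof.* Let $i$ attain the maximum in $V_S$, and put $r=|\zeta_i|=\theta^{-i}V_S$. Almost everywhere, $\dot V_S=\theta^i\zeta_i^T\dot\zeta_i/r$. By Lemma 1(b),
$$|\hat s_i-\zeta_i|\le\theta r+2h^2\theta r\le\mu r/4.$$
Hence $1+|\hat s_i|^2\ge(1+r^2)/2$, and the unit vectors of $\hat s_i$ and $\zeta_i$ differ by at most $\mu/2$. It follows that
$$\frac{\zeta_i^Tu_i}{r}\le-k_i\frac{1+r^2}{2}\Big(\frac1{k_M}-\frac{\mu}{2k_m}\Big)=-\frac{k_i(1+r^2)}{4k_M}.$$
For $j\in S$ with $j>i$, Lemma 1(b) gives $|\hat s_j|\le3\theta^{i-j}r$. Therefore
$$|u_j|\le\frac{9k_i(\beta\theta^2)^{i-j}(1+r^2)}{k_m}\le\frac{k_i(1+r^2)}{8k_M}.$$
By (13) and Lemma 1(a),
$$g_{ii}\frac{\zeta_i^T\dot\zeta_i}{r}\le-\frac{k_i(1+r^2)}{8k_M}+2\|f\|+\sum_{j\notin S}|u_j|\le-F+\sum_{j\notin S}|u_j|.$$
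Finally, $\theta^N/h\le\theta^i/g_{ii}\le h$. ∎

## IV. Main Results

We measure the closed-loop error by
$$\chi=\max\big\{\|\tilde q\|,\ \lambda^{-1}\|\dot{\tilde q}\|,\ \|\sigma\|,\ \|p\|^{1/2}\big\}.$$
The map $(\tilde q,\dot{\tilde q},w,p)\mapsto(\tilde q,\dot{\tilde q},\sigma,\sqrt p)$ is a homeomorphism that fixes the origin, so $\chi$ accounts for every controller state. UGES refers to these coordinates.

**Theorem 1.** Under Assumptions 1–3, there are constants $K_*\ge1$ and $k_*$, depending only on the data, with the following property. For each $k\ge k_*$ there is $\gamma_*$, depending only on the data and $k$, such that for all $\gamma\ge\gamma_*$ and $\lambda\ge1$, every maximal solution of (1), (3), (12) with
$$\gamma^3\eta\,\big(1+3h\chi(t_0)\big)\le1 \tag{15}$$
exists for all $t\ge t_0$ and satisfies
$$\chi(t)\le K_*\max\big\{e^{-\lambda(t-t_0)}\chi(t_0),\ \gamma^{3/2}\sqrt\eta\big\}. \tag{16}$$
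In particular, for $\eta=0$ the initial state is unrestricted, and the closed loop is UGES with rate $\lambda$.

Suppose that $\eta=0$ and each follower starts with $w_i=y_i$ and $p_i=0$. Then (16) gives an estimate in the physical errors alone:
$$\max\{\lambda\|\tilde q(t)\|,\|\dot{\tilde q}(t)\|\}\le K_*e^{-\lambda(t-t_0)}\max\{\lambda\|\tilde q(t_0)\|,\|\dot{\tilde q}(t_0)\|\}.$$

*Proof of Theorem 1.* Use $\lambda t$ as time and $\tau_i/\lambda^2$ as torque. This replaces $C_i(q,v)$ by $\lambda^{-1}C_i(q,\lambda v)$ and divides $G_i$ and $d_i$ by $\lambda^2$. Since $\lambda\ge1$, Assumptions 1 and 2 persist with the same constants. The controller and $\chi$ become those for $\lambda=1$. We may therefore assume $\lambda=1$.

**Step 1: Constants.** Let $E_i=(1+\dot q_i^TM_i\dot q_i)^{1/2}$. Skew-symmetry gives $E_i\dot E_i=\dot q_i^T(\tau_i+d_i-G_i)$, so
$$\dot E_i\le k_m^{-1/2}\big(|\tau_i|+c+ck_m^{-1/2}E_i\big).$$
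By Gronwall's inequality, there is $c_0\ge1$, depending only on the data, such that
$$|\dot q_i(t)|\le c_0\Big(1+|\dot q_i(t_0)|+\int_{t_0}^t|\tau_i|\Big),\qquad t_0\le t\le t_0+2. \tag{17}$$
Define, in this order,
$$c_2=c_0(2+c+3h)+c+1,\qquad c_3=5c_2+2h,\qquad \Gamma=4h^2\theta^{-N}+h^3c_3,\qquad K=2\Gamma^{N+1},$$
$$\delta=\frac{\theta^N}{400},\qquad D=\frac{(N+1)K}{\delta},\qquad k_*=8k_M\frac{K^2}{\delta^2}\big(2c_1+h\theta^{-N}D\big).$$
None of these depends on $k$ or $\gamma$. Fix $k\ge k_*$, and put
$$\Theta=\max\big\{\|x\|,\ \|s\|,\ \|\sigma\|,\ \|p\|^{1/2}/(10K)\big\}.$$
Steps 2–5 prove the following statement for all sufficiently large $\gamma$ and any starting time $t_0$.

*Claim.* Let $R>0$, $\Theta(t_0)\le R$ and $\gamma^3\eta\le\min\{R^2,R^{-1}\}$. Then the solution exists on $[t_0,t_0+2]$ and satisfies $\Theta\le KR$ there. Moreover, $\Theta(t_0+T)\le e^{-T}R$ for some $T\in[1,2]$.

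**Step 2: Choice of $\gamma_*$.** Put $\Lambda=KR$. Let $J=[t_0,t_1]$ be any interval of length at most $2$ on which the solution exists and $\Theta\le\Lambda$. Then (8) holds with $A=100K^2$, and Lemma 2(a) gives $\|\hat s\|\lesssim\Lambda$. By (12)–(14),
$$\|\dot s\|+\|\ddot{\tilde q}\|\le A'(1+\Lambda^2),$$
where $A'$ depends only on the data and $k$.

Thus all of Lemma 2 applies. Each estimate in it has the form $\Lambda=KR$ times a constant times a negative power of $\gamma$. We can therefore choose $\gamma_*\ge4K^2$, depending only on the data and $k$, so that for $\gamma\ge\gamma_*$,
$$|\hat s_i-\sigma_i|+|\epsilon_i|\le\delta R\quad\text{on }J, \tag{18}$$
$$|\sigma_i-s_i|+|\hat s_i-s_i|\le\delta R\quad\text{when $i$ is locked}, \tag{19}$$
$$\sum_i\int_{J_i}\big(|\tau_i|+h|u_i|+|s_i|+|\sigma_i|\big)\,dt\le\delta R, \tag{20}$$
$$A'(1+\Lambda^2)\Delta\le R. \tag{21}$$
In particular, $\gamma_*$ does not depend on $R$.

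**Step 3: Followers that are not locked.** By (14) at time $t_0$, we have $|\tilde q_i(t_0)|\le hR$ and $|\dot{\tilde q}_i(t_0)|\le3hR$.

If $\alpha_i>t_0$, then $R\ge1$ by Lemma 2(c) and $\gamma\ge4K^2$. In that case, (17) and (20) give $|\dot{\tilde q}_i|\le(c_2-1)R$ on $[t_0,\alpha_i]$. The same bound is immediate if $\alpha_i=t_0$.

By (21), $|\dot{\tilde q}_i|\le c_2R$ on all of $J_i$. Integrating, we see that $\xi_i=\dot{\tilde q}_i+2\tilde q_i$ satisfies
$$|\xi_i|\le c_3R\quad\text{on }J_i. \tag{22}$$

**Step 4: Overshoot.** The set of locked followers only grows. The locking times therefore divide $J$ into at most $N+1$ closed intervals, which we call stages. In the interior of a stage the locked set $S$ is constant, and the stage lies in $J_j$ for every $j\notin S$.

Consider a stage starting at time $a$, with $S\ne\emptyset$. Whenever $V_S>\delta R$, we have $1+V_S^2\ge(\delta/K)^2(1+\Lambda^2)$. By (14) and the choice of $k_*$,
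$$F\ge h\theta^{-N}D(1+\Lambda^2)\ge h\theta^{-N}D\Lambda.$$
Lemma 3 applies by (19) and gives $\dot V_S\le-D\Lambda+h\sum_{j\notin S}|u_j|$. Integrate from the last time at which $V_S\le\delta R$, or from $a$ if there is no such time. With (20), this yields
$$V_S(t)\le\max\{V_S(a)-D\Lambda(t-a),\ \delta R\}+\delta R. \tag{23}$$

Suppose $\|s(a)\|\le Q$, where $Q\ge R$. By Lemma 1(b) and (23), $V_S\le2Q$ and $\|s_S\|\le4\theta^{-N}Q$ on the stage. Solve the rows of $s=H\xi$ indexed by $S$ for $\xi_S$, and use (2) and (22). This gives
$$\|\xi\|\le h\big(4\theta^{-N}Q+hc_3R\big),\qquad\text{so}\qquad\|s\|\le\Gamma Q.$$
If $S=\emptyset$, the last bound follows directly from (22). Induction over the stages gives $\|s\|\le\Gamma^{N+1}R=\Lambda/2$ on $J$.

From $\dot x=-2x+s$ we obtain $\|x\|\le\Lambda/2$. Since $\sigma_i$ has the direction of $z_i$, equation (4) gives
$$\tfrac{d}{dt}|z_i|\le\ell_i\big(|s_i|+|\epsilon_i|-|\sigma_i|\big).$$
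As $|\sigma_i|$ is an increasing function of $|z_i|$, (18) implies $\|\sigma\|\le\Lambda/2+\delta R$, and then $\|\hat s\|\le\Lambda$. The equation for $p$ now yields
$$\frac{\|p(t)\|}{(10K)^2}\le\Big(e^{-3(t-t_0)}+\frac1{300}\Big)R^2. \tag{24}$$

Altogether, $\Theta\le3\Lambda/4$ on $J$. By continuity, $\Theta$ cannot reach $\Lambda$ by time $t_0+2$. The state thus stays bounded, the solution exists up to that time, and we may take $J=[t_0,t_0+2]$.

**Step 5: Contraction.** Integrate (23), using $V_S(a)\le\Lambda$, and sum over the stages with $S\neq\emptyset$:
$$\sum_{\text{stages}}\int V_S\,dt\le\frac{(N+1)\Lambda}{2D}+4\delta R\le5\delta R.$$
By Lemma 1(b) and (19), the locked followers satisfy $\|s_S\|+\|\sigma_S\|\le4\theta^{-N}V_S+\delta R$. The others are covered by (20). Hence
$$\int_J(\|s\|+\|\sigma\|)\,dt\le20\theta^{-N}\delta R+3\delta R\le R/10.$$

There is therefore $T\in[1,2]$ such that $\|s\|+\|\sigma\|\le R/10\le e^{-T}R$ at time $t_0+T$. From $\dot x=-2x+s$,
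$$\|x(t_0+T)\|\le\big(e^{-2T}+\tfrac1{10}\big)R\le e^{-T}R.$$
Finally, $e^{-3T}+1/300\le e^{-2T}$ on $[1,2]$, so (24) bounds the last entry of $\Theta$. This proves the Claim.

**Step 6: Iteration.** We have $\Theta\le3h\chi$ and $\chi\le10K\Theta$. Put $\omega=(\gamma^3\eta)^{1/2}$ and $R_0=\max\{\Theta(t_0),\omega\}$, and suppose first that $R_0>0$. By (15), every positive $R\in[\omega,R_0]$ satisfies the noise condition of the Claim.

Repeated application of the Claim gives times $t_0<t_1<\cdots$, with gaps in $[1,2]$, such that
$$\Theta(t_j)\le R_j:=\max\{e^{-(t_j-t_0)}R_0,\ \omega\},\qquad \Theta\le KR_j\ \text{ on }[t_j,t_{j+1}].$$
This proves global existence and (16), with $K_*=30e^2hK^2$. If $R_0=0$, then $\eta=0$. We apply the same argument with an arbitrary $R_0>0$ and let $R_0\to0$. ∎

Because $K_*$ does not depend on $\lambda$, the theorem extends to switching graphs.

**Corollary 1.** Let $\eta=0$, let Assumptions 1 and 2 hold, and choose the gains as in Theorem 1. Suppose the graph switches at times at least $T_d>0$ apart, among graphs that satisfy Assumption 3 with a common $h$. Suppose that each follower adds every jump of $y_i$ to $w_i$. Then
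$$\chi(t)\le K_*^2\,e^{-(\lambda-T_d^{-1}\ln K_*)(t-t_0)}\chi(t_0).$$
Thus any rate can be achieved for any positive dwell time.

*Proof.* The resets keep $y_i-w_i$, and hence $\chi$, continuous. Apply (16) on each of the at most $2+(t-t_0)/T_d$ intervals on which the graph is constant. ∎

**Remark 1.** The stated hypothesis of [1] bounds only the derivative of the leader's transformed velocity, whereas Assumption 2 also bounds the velocity. However, the observer error in [1] is coupled through a coefficient that grows linearly with the true transformed velocity. The cascade argument given there therefore also needs a velocity bound to yield uniform constants. The gains in [1] do not use such a bound, while ours do.

**Remark 2.** The gains in (12) grow at least exponentially with $N$, and we have not optimized the constants. The noise-free statement is global. The noise level allowed by (15) decreases like $1/\chi(t_0)$, and we do not claim one positive noise level for all initial states.

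## V. Examples

The following examples are analytical. Each has one follower, with $b_1=1$ and $G=d=0$.

**Example 1 (the order $\sqrt\eta$ is optimal).** Let $\ddot q=\tau$ and $0<\eta\le c$. The two leaders $q_0^\pm=\pm\eta\sin(t\sqrt{c/\eta})$ satisfy Assumption 2. With noise $\nu=q_0^\pm$, the measurement is $y=q$ in both cases. Any causal controller thus admits the same follower motion for both leaders. For at least one of them,
$$\limsup_{t\to\infty}|\dot q-\dot q_0^\pm|\ge\sqrt{c\eta}.$$

In the next two examples, $n=2$, $q_0=0$ and $\eta=0$, and the controller may know the model. Call a controller with a fixed initial state *$T$-bounded* if there is $U$ such that $|\tau(t)|\le U$ for $t\in[0,T]$, as long as the measurement has stayed in $\{|y|\le2\}$.

Every finite-dimensional controller with locally bounded dynamics and output map is $T$-bounded for some $T>0$. Saturated controllers are $T$-bounded for every $T$. So are linear filters of $y$ followed by a locally bounded feedback.

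**Example 2 (skew-symmetry cannot be dropped).** This is a planar variant of the obstruction of Mazenc, Praly and Dayawansa [16]. Let
$$\dot q=v,\qquad \dot v=|v|(v+2v^\perp)+\tau,$$
where $v^\perp$ is $v$ rotated by a right angle. All of Assumption 1 holds except skew-symmetry. The point $o=q+v^\perp/(2|v|)$ satisfies $|\dot o|\le|\tau|/(2|v|)$.

Take a $T$-bounded controller, $q(0)=0$, and $|v(0)|=v_0>\max\{\sqrt{2U},UT,2/T\}$. While $|q|\le2$ and $t\le T$,
$$\tfrac d{dt}|v|\ge|v|^2/2,\qquad |q|\le1+UT/(2v_0)<2.$$
Hence the velocity escapes to infinity by time $2/v_0<T$. No locally bounded finite-dimensional controller stabilizes this system globally.

**Example 3 (a bounded response to bounded measurements is insufficient).** Let $M(q)=\varphi(|q|)I_2$, where $\varphi$ is smooth and nonincreasing, equals $1$ on $[0,1]$, and equals $1/9$ on $[3/2,\infty)$. With the Christoffel Coriolis matrix, Assumption 1 holds. Put $P=\varphi\,(q^\perp)^T\dot q$ and $E=\sqrt\varphi\,|\dot q|$. Then
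$$\dot P=(q^\perp)^T\tau,\qquad |\dot E|\le3|\tau|,\qquad |P|\le E/2\ \text{ when }|q|=3/2.$$

Take a $T$-bounded controller, and start tangentially at $|q|=1$ with $P=E=v_0>7UT$. While $|q|\le3/2$ and $t\le T$, we have $P\ge v_0-2UT$ and $|E-v_0|\le3UT$. Thus $P>E/2$, so $|q|$ cannot reach $3/2$. It follows that $|\dot q(T)|\ge v_0-3UT$.

Letting $v_0\to\infty$ contradicts any global exponential estimate whose factor $K_*e^{-\lambda T}$ is less than one. Hence no controller that is $T$-bounded for every $T$ achieves UGES on this system. The observer (3) avoids this obstruction through the superlinear growth of $\dot p_i$ in $p_i$.

## VI. Conclusion

Under known bounds on the dynamics, the graph and the leader's motion, labeled Euler–Lagrange followers can track a leader uniformly, globally and exponentially from summed relative positions alone. This holds for any number of degrees of freedom, on any directed graph with a spanning tree rooted at the leader, and at any prescribed rate. We leave open whether identical gains suffice on every such graph, and whether the admissible noise level can be made independent of the initial state.
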